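# How Far the Almost Sure Invariance Principle Extends to Multisample von Mises and U-Statistics

Claude

*Autonomous unpublished manuscript*

**Summary.** We study degenerate U-statistics of total order $m$ built from $k\ge2$ independent samples whose sizes tend to infinity without restriction. The almost sure invariance principle, with an error small enough to give the law of the iterated logarithm, holds if $h^2(\log|h|)^{k-1}/(\log\log|h|)^m$ is integrable where $|h|$ is large. For every square integrable distribution of $|h|$ violating this condition we construct a kernel for which every coupling fails. Hence the corresponding theorem of Dehling, Denker and Philipp extends to two and three samples, but not to four. For two samples with one argument each we characterize all kernels that obey the bounded law of the iterated logarithm.

## 1. Introduction

Consider $k\ge 2$ independent samples $\{X^s_i,\ i\ge1\}$, $1\le s\le k$, each consisting of independent random variables uniformly distributed on $[0,1]$. Other laws are covered by composing the kernel with quantile functions. A kernel is a measurable function $h:[0,1]^m\to\mathbb R$ whose $j$-th argument is assigned to a sample $s(j)$. Sample $s$ receives $m_s\ge1$ arguments. For $\mathbf n=(n_1,\dots,n_k)$ the U-statistic is

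$$U_{\mathbf n}(h)=\sum h\big(X^{s(1)}_{i_1},\dots,X^{s(m)}_{i_m}\big),\tag{1.1}$$

where $i_j\le n_{s(j)}$ and indices belonging to the same sample are distinct. With $R_s(x,n)=\sum_{i\le n}(1\{X^s_i\le x\}-x)$, the von Mises statistic is

$$V_{\mathbf n}(h)=\int h(x_1,\dots,x_m)\prod_{j\le m}R_{s(j)}(dx_j,n_{s(j)}).\tag{1.2}$$

We call $h$ degenerate if it is integrable and its integral in each single argument vanishes almost everywhere.

Let $K_1,\dots,K_k$ be independent Kiefer processes, that is, centered Gaussian processes with covariance $(t\wedge t')(x\wedge x'-xx')$. We write $W_{\mathbf n}(h)$ for (1.2) with $K_s$ in place of $R_s$, and $W^0_{\mathbf n}(h)$ for the same integral without the diagonals. Precise definitions are given in Sects. 2 and 6. A *coupling* is any probability space carrying both the samples and the Kiefer processes.

Put $Lt=\log(t\vee e)$, $LLt=L(Lt)$, $n_*=\min n_s$, $n^*=\max n_s$ and

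$$a(n)=(n\,LLn)^{1/2},\qquad a_{\mathbf n}=\prod_{s\le k}a(n_s)^{m_s}.$$

By $\mathbf n\to\infty$ we mean $n_*\to\infty$. A coupling is *close* if $\sup_x|R_s(x,n)-K_s(x,n)|=o(a(n))$ a.s. for each $s$. Close couplings exist by Kiefer [12].

For one sample and $m=2$, Dehling, Denker and Philipp [6, Theorem 2] obtained $V_n(h)-W_n(h)=o(n\,LLn)$ a.s. when $(h\log|h|)^2$ is integrable over the square and over its diagonal. In their Sect. 6 they left open the extension to several samples of unequal sizes. For U-statistics the statement in question is

$$U_{\mathbf n}(h)-W^0_{\mathbf n}(h)=o(a_{\mathbf n})\quad\text{a.s. as }\mathbf n\to\infty.\tag{1.3}$$

Our first two theorems determine exactly which distributions of $|h|$ guarantee (1.3). Let

$$\Phi(t)=t^2(Lt)^{k-1}(LLt)^{-m}.$$

**Theorem 1.** *Let $\xi\ge0$ satisfy $E\xi^2<\infty$ and $E\Phi(\xi)=\infty$. Then there is a symmetric degenerate kernel $h$, vanishing on all diagonals, such that $|h|$ has the law of $\xi$ and, for every coupling,*

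$$\limsup_{\mathbf n\to\infty}|U_{\mathbf n}(h)-W^0_{\mathbf n}(h)|/a_{\mathbf n}=\infty\quad a.s.\tag{1.4}$$

**Theorem 2.** *Let $h$ be degenerate with $\int\Phi(|h|)<\infty$. Then (1.3) holds for every close coupling, and*

$$\limsup_{\mathbf n\to\infty}|U_{\mathbf n}(h)|/a_{\mathbf n}=2^{m/2}C(h)\quad a.s.\tag{1.5}$$

Here $C(h)$ is the supremum of $|\int h(x)\prod_j f_{s(j)}(x_j)\,dx|$ over bounded functions $f_1,\dots,f_k$ with $\|f_s\|_2\le1$.

Call a partition $\mathcal P$ of $\{1,\dots,m\}$ admissible if each block belongs to a single sample. Let $h_{\mathcal P}$ be the function obtained by identifying the arguments in each block. The hypothesis of [6, Theorem 2] then reads

$$\int(h_{\mathcal P}\log|h_{\mathcal P}|)^2<\infty\quad\text{for all admissible }\mathcal P.\tag{1.6}$$

**Corollary 1.** *If $k=2$ or $3$, then (1.6) implies $V_{\mathbf n}(h)-W_{\mathbf n}(h)=o(a_{\mathbf n})$ a.s. for every close coupling. If $k\ge4$, then for any $m_1,\dots,m_k$ some kernel satisfying (1.6) has $\limsup|V_{\mathbf n}(h)-W_{\mathbf n}(h)|/a_{\mathbf n}=\infty$ a.s. for every coupling.*

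A second moment is thus insufficient already for two samples. The next theorem says how unequal the sizes may be if nothing more is assumed.

**Theorem 3.** *Let $b:\mathbb N\to[1,\infty)$ be nondecreasing and let $\mathcal D_b=\{\mathbf n:\log(n^*/n_*)\le b(n_*)\}$. If*

$$b(n)=O\big((LLn)^{m/(k-1)}\big),\tag{1.7}$$

*then (1.3) holds along $\mathcal D_b$ for every degenerate $h\in L^2$ and every close coupling. If (1.7) fails, then some degenerate $h\in L^2$ satisfies (1.4) along $\mathcal D_b$ for every coupling.*

In the basic case $k=2$, $m_1=m_2=1$ we can decide the question for each individual kernel. Put $\sigma_1(x)=1\vee\|h(x,\cdot)\|_2$ and $\sigma_2(y)=1\vee\|h(\cdot,y)\|_2$. When these are finite a.e., let

$$H(h)=\iint\frac{h^2\,\log^+\big(|h|/(\sigma_1\sigma_2)\big)}{LL(|h|/\sigma_1)\;LL(|h|/\sigma_2)}\,dx\,dy .$$

**Theorem 4.** *Let $k=2$, $m_1=m_2=1$, and let $h$ be any measurable kernel. The a.s. constant $\Lambda(h)=\limsup_{\mathbf n\to\infty}|U_{\mathbf n}(h)|/a_{\mathbf n}$ is finite if and only if the following three conditions hold:*

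(A) $\int\sigma_s^2/LL\sigma_s<\infty$ *for $s=1,2$;*

(B) *$h$ is degenerate and $C(h)<\infty$;*

(C) $H(h)<\infty$.

*In that case $2C(h)\le\Lambda(h)\le c\,C(h)$ with an absolute constant $c$.*

**Corollary 2.** *Let $k=2$, $m_1=m_2=1$, and let $h\in L^2$ be degenerate. If $H(h)<\infty$, then (1.5) holds, and (1.3) holds for every close coupling. If $H(h)=\infty$, then (1.4) holds for every coupling.*

*Remark.* If $\|h\|_2=1$, then $h^2$ is a probability density with marginals $\|h(x,\cdot)\|_2^2$ and $\|h(\cdot,y)\|_2^2$. So $H(h)$ is a version of its mutual information, damped by two iterated logarithms. Whether it is finite cannot be read off from the law of $h$ (Sect. 7.1).

For one sample, the law of the iterated logarithm under a second moment is due to Dehling [5] and Arcones and Giné [2]. Necessary and sufficient conditions for the bounded law were found by Giné, Kwapień, Latała and Zinn [9] for $m=2$ and by Adamczak and Latała [1] in general. Their decoupled versions cover several samples of equal size. A recent one-sample strong approximation is in [3].

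For several samples, distribution invariance principles are in [7], and strong laws of large numbers are in Sen [16], McConnell [15] and Zhang [18]. The function $\Phi$ resembles Wichura's [17] condition for independent variables with $k$-dimensional indices, which has $LL$ in place of $(LL)^m$. We know of no earlier law of the iterated logarithm or almost sure invariance principle for general degenerate kernels with unrestricted sample sizes. We use the customary reduction to decoupled and randomized sums, as in [2, 9], and a second moment argument of Latała and Zinn [13].

Section 2 treats the Gaussian integrals. The counterexamples are constructed in Sect. 3 and the matching positive results are proved in Sect. 4. Section 5 contains the proofs of Theorem 4 and Corollary 2. We pass to von Mises statistics in Sect. 6 and close with examples in Sect. 7.

## 2. Preliminaries

In this section $k=1$ is allowed. We write $\ll$ for an inequality up to a constant factor. For integers $u\ge0$ put $\ell_u=LL2^u$ and $\alpha_u=a(2^u)$. Then

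$$\alpha_0=1,\qquad \sqrt2\le\alpha_{u+1}/\alpha_u\le2,\qquad e^{-2\ell_u}\le(u+2)^{-1}.\tag{2.1}$$

If $q\ge2$ and $\|Z\|_q\le\gamma$, then

$$\|Z\,1\{|Z|>e\gamma\}\|_2\le e^{1-q/2}\gamma.\tag{2.2}$$

A homogeneous Wiener or Rademacher chaos $Z$ of order $d$, with coefficients in a normed space, satisfies the hypercontractive inequality (see [4, Sect. 3.2])

$$\|Z\|_q\le(q-1)^{d/2}\|Z\|_2,\qquad q\ge2.\tag{2.3}$$

Let $\pi=\prod_j(1-\int dx_j)$ be the projection onto the degenerate kernels. A kernel is *simple* if it is a linear combination of products $f_1\otimes\dots\otimes f_m$ of step functions with integral zero. For such a product, $W^0_{\mathbf n}$ is the Wick product of the variables $\int f_j(x)K_{s(j)}(dx,n_{s(j)})$. Since $EW^0_{\mathbf n}(h)^2\le m!\,\|h\|_2^2\prod n_s^{m_s}$, the definition extends by continuity to all degenerate $h\in L^2$.

**Lemma 2.1.** *Let $h\in L^2$ be degenerate.*

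(a) *$E\sup_{\mathbf n}W^0_{\mathbf n}(h)^2/a_{\mathbf n}^2\ll\|h\|_2^2$, with a constant depending only on $m$.*

(b) *Relation (1.5) holds with $W^0$ in place of $U$.*

(c) *If $h$ is simple, then (1.3) holds for every close coupling.*

*Proof.* (a) We may take $h$ simple and restrict $\mathbf n$ to a finite box. Fix $s$ and condition on all $K_r$, $r\ne s$. Let $Z_n$ be the maximum over $n_{s+1},\dots,n_k$ of

$$|W^0_{(1,\dots,1,n,n_{s+1},\dots,n_k)}(h)|\Big/\prod_{r>s}a(n_r)^{m_r}.$$

Then $Z_n$ is the norm of a homogeneous chaos of order $m_s$. It is a submartingale in $n$ and has the law of $n^{m_s/2}Z_1$. By Doob's inequality and (2.3), with $q=4\ell_u$,

$$\big\|\max_{n\le2^u}Z_n/\alpha_u^{m_s}\big\|_q\le2^{m_s+1}\|Z_1\|_2 .$$

Since $\sum_u e^{-4\ell_u}<\infty$, (2.2) gives $E\sup_nZ_n^2/a(n)^{2m_s}\ll EZ_1^2$. Applying this for $s=1,\dots,k$ proves (a).

(c) Let $h=f_1\otimes\dots\otimes f_m$. By inclusion and exclusion, $U_{\mathbf n}(h)$ equals $\prod_j\int f_j\,R_{s(j)}(dx,n_{s(j)})$ plus multiples of products in which some groups of at least two $f_j$ are merged into a single sum. A merged sum is $O(n_s)=o(a(n_s)^2)$, and an unmerged one is a.s. $O(a(n_s))$. So the additional terms are $o(a_{\mathbf n})$. In the same way Wick's formula gives

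$$W^0_{\mathbf n}(h)=\prod_j\int f_j\,K_{s(j)}(dx,n_{s(j)})+o(a_{\mathbf n})\quad\text{a.s.}\tag{2.4}$$

For a close coupling the two leading products differ by $o(a_{\mathbf n})$.

(b) Let $h$ be simple and let $F$ be the span of the step functions involved. Regard $K_s(\cdot,n)/(\sqrt2\,a(n))$ as an element of the Euclidean space $F$. By the finite-dimensional law of the iterated logarithm this sequence is a.s. bounded, and its cluster set is the unit ball. The $n_s$ vary independently, so the joint cluster set is the product of $k$ balls. Now (2.4) gives (b) for simple kernels. The general case follows from (a) and $|C(h)-C(f)|\le\|h-f\|_2$. ∎

Let $\{\varepsilon^j_i,\ i\ge1\}$, $j\le m$, be independent Rademacher sequences, independent of all other variables. We need Lévy's inequality for many rectangles at once.

**Lemma 2.2.** *Let $S(\mathbf p)=\sum_{\mathbf i\le\mathbf p}c_{\mathbf i}\varepsilon^1_{i_1}\cdots\varepsilon^m_{i_m}$ with real $c_{\mathbf i}$. For every $\mathcal Q\subset\mathbb N^m$ and all $t_{\mathbf p}>0$,*

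$$P\{\exists\,\mathbf p\in\mathcal Q,\ \mathbf q\le\mathbf p:\ |S(\mathbf q)|>t_{\mathbf p}\}\le2^mP\{\exists\,\mathbf p\in\mathcal Q:\ |S(\mathbf p)|>t_{\mathbf p}\}.$$

*Proof.* We may take $\mathcal Q$ finite. Let $E_j$ be the event on the left with the added requirement $q_l=p_l$ for $l\le j$. Condition on all sign sequences except the $j$-th. On $E_{j-1}$ choose a pair $(\mathbf p,\mathbf q)$ realizing the event with minimal $q_j$, breaking ties by a fixed rule. This choice depends only on $\varepsilon^j_1,\dots,\varepsilon^j_{q_j}$. Raising $q_j$ to $p_j$ therefore adds a conditionally symmetric variable to $S(\mathbf q)$, and with probability at least $\frac12$ the modulus does not decrease. Thus $P(E_{j-1})\le2P(E_j)$. ∎

## 3. Proof of Theorem 1 and of the Necessity in Theorem 3

Let $\xi\ge0$ be square integrable, and let $\varphi\ge0$ be a function of period 1 which has the law of $\xi$ on $[0,1]$. Let $r(x)=1$ for $x<\frac12$ and $r(x)=-1$ otherwise. Define

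$$h(x)=r(x_1)\cdots r(x_m)\,\varphi(2x_1+\dots+2x_m)\tag{3.1}$$

if the $x_j$ are distinct, and $h(x)=0$ otherwise. The signs $r(X^s_i)$ and the uniform variables $\theta^s_i=2X^s_i \bmod 1$ are all independent. Hence $h$ is degenerate. It is symmetric, and $|h|$ has the law of $\xi$.

A *selection* $S$ is a set of observations containing $m_s$ from each sample $s$. Let $\mathbf n(S)$ list its largest index in each sample. Let $r_S$ be the product of its signs, and let $\varphi_S$ be the value of $\varphi$ at the sum of its $\theta$'s. Then a.s.

$$U_{\mathbf n}(h)=m_1!\cdots m_k!\sum_{\mathbf n(S)\le\mathbf n}r_S\varphi_S.\tag{3.2}$$

**Lemma 3.1.** *Let $\mathcal D\subset\mathbb N^k$. Suppose that for every $M\ge1$*

$$\sum_{S:\ \mathbf n(S)\in\mathcal D,\ n_*(S)\ge M}P\{\xi\ge Ma_{\mathbf n(S)}\}=\infty.\tag{3.3}$$

*Then the kernel (3.1) satisfies (1.4) along $\mathcal D$ for every coupling.*

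*Proof.* If $S\ne S'$, then $S$ contains an observation outside $S'$. Given all other observations, $\varphi_S$ still has the law of $\xi$. So the $\varphi_S$ are pairwise independent. By the Borel–Cantelli lemma for pairwise independent events, a.s. some $S$ counted in (3.3) has $\varphi_S\ge Ma_{\mathbf n(S)}$.

Condition on the $\theta$'s and fix such an $S$. By (3.2), $U_{\mathbf n(S)}(h)$ is a Rademacher chaos with variance at least $\varphi_S^2$. By (2.3) and the Paley–Zygmund inequality its modulus is at least $\varphi_S/2$ with probability at least $9^{-m}/2$. Therefore

$$P\{|U_{\mathbf n}(h)|\ge Ma_{\mathbf n}/2\text{ for some }\mathbf n\in\mathcal D\text{ with }n_*\ge M\}\ge9^{-m}/2 .$$

Letting $M\to\infty$, we see that $\limsup|U_{\mathbf n}(h)|/a_{\mathbf n}=\infty$ along $\mathcal D$ with positive probability. By the Hewitt–Savage law this probability is 1. Lemma 2.1(a) completes the proof. ∎

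**Lemma 3.2.** *Put $t_p=c_12^{mp}(\log p)^{m/2}$ with a suitable constant $c_1=c_1(m)$. For all large integers $p$ and all integers $1\le\beta\le p$ there is a family of $\gg\beta^{k-1}4^{mp}$ selections $S$ for which $\mathbf n=\mathbf n(S)$ satisfies*

$$n_*>2^p,\qquad\log(n^*/n_*)\le\beta,\qquad a_{\mathbf n}\le t_p .$$

*Families with different $p$ are disjoint.*

*Proof.* Put $d_1=0$ and choose integers $0\le d_2,\dots,d_k<\beta$. Let $u_s=j+d_s$, where $j$ is the largest integer for which $\sum m_su_s\le2mp$. Then $p\le u_s\le3p$ and

$$2mp-m<\sum m_su_s\le2mp.\tag{3.4}$$

Take all selections whose indices from sample $s$ lie in $(2^{u_s},2^{u_s+1}]$. There are $\prod_s\binom{2^{u_s}}{m_s}\gg4^{mp}$ of them, and they have the three properties. Each of them determines $\mathbf u$, hence the $d_s$, and by (3.4) also $p$. ∎

To prove Theorem 1, take $\mathcal D=\mathbb N^k$ and $\beta=p$. For fixed $M$ and a suitable $p_0$, the series (3.3) is

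$$\gg\sum_{p\ge p_0}p^{k-1}4^{mp}P\{\xi\ge Mt_p\}.$$

On $[Mt_p,Mt_{p+1})$ we have $\Phi\ll p^{k-1}4^{mp}$, with a constant depending on $M$. So the series diverges when $E\Phi(\xi)=\infty$, and Lemma 3.1 applies. ∎

Now suppose that (1.7) fails, and put $\beta_p=p\wedge\lfloor b(2^p)\rfloor$. As $b$ is monotone, $\beta_p^{k-1}/(\log p)^m$ is unbounded. Choose large $p_1<p_2<\cdots$ such that this ratio exceeds $l^4$ at $p_l$. Let $\xi$ take the value $l\,t_{p_l}$ with probability $l^{-4}t_{p_l}^{-2}$, $l\ge1$, and the value $0$ otherwise. Then $E\xi^2=\sum l^{-2}<\infty$.

The family belonging to $(p_l,\beta_{p_l})$ has $\gg l^4t_{p_l}^2$ members, all with $\mathbf n(S)\in\mathcal D_b$. For each $l\ge M$ it contributes $\gg1$ to (3.3). Lemma 3.1 gives the second assertion of Theorem 3. ∎

## 4. Proof of Theorem 2 and of the Sufficiency in Theorem 3

Let $\Theta(t)=t+t(Lt)^{k-1}(LLt)^{-m}$. This function is comparable to an increasing convex function, and $\Theta(2t)\ll\Theta(t)$. For $k\ge2$, $\Theta(t^2)$ is comparable to $\Phi(t)$. Constants in this section depend only on $m$ and $b$.

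**Proposition 4.1.** *Assume one of the following:*

(I) *$k\ge1$, $\mathcal D=\mathbb N^k$ and $\int\Theta(h^2)\le1$;*

(II) *$k\ge2$, $\mathcal D=\mathcal D_b$ with (1.7), and $\int h^2\le1$.*

*Then $E\sup_{\mathbf n\in\mathcal D}|U_{\mathbf n}(\pi h)|/a_{\mathbf n}\ll1$.*

The two theorems follow from this. Let $h$ be as in Theorem 2 and let $\delta>0$. By truncation and dominated convergence there is a step function $f$, constant on the cells of a grid, with $\int\Theta((h-f)^2/\delta^2)\le1$. The kernel $\pi f$ is simple, and $h-\pi f=\pi(h-f)$. By Proposition 4.1 and Lemma 2.1,

$$E\limsup_{\mathbf n\to\infty}|U_{\mathbf n}(h)-W^0_{\mathbf n}(h)|/a_{\mathbf n}\ll\delta .$$

This proves (1.3), and (1.5) follows from Lemma 2.1(b). For Theorem 3 use case (II) with $\|h-f\|_2\le\delta$.

We turn to the proposition. Let $\mathcal U$ be the set of vectors $\mathbf u=(\lceil\log_2n_s\rceil)_{s\le k}$ with $\mathbf n\in\mathcal D$. In case (II),

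$$u^*-u_*\ll\ell_{u_*}^{m/(k-1)}\qquad(\mathbf u\in\mathcal U).\tag{4.1}$$

Give each argument $j$ its own sequence $\{\zeta^j_i\}$ of uniform variables, all independent. We define three operators acting on the arguments of sample $s$. The first, $\mu_s$, integrates them out. The others are

$$A^s_uf=2^{-um_s}\sum f\big((\zeta^j_{i_j})_j\big),\qquad T^s_uf=\alpha_u^{-m_s}\sum f\big((\zeta^j_{i_j})_j\big)\prod_j\varepsilon^j_{i_j},$$

where $j$ runs through the arguments of sample $s$ and the sums extend over all $i_j\le2^u$. Put

$$A_{\mathbf u}=\prod_sA^s_{u_s},\qquad T_{\mathbf u}=\prod_sT^s_{u_s},\qquad w=w_{\mathbf u}=\prod_s\ell_{u_s}^{m_s},\qquad g=h^2 .$$

For $J\subset\{1,\dots,k\}$ and $q\ge1$, (2.3) gives

$$\Big\|\Big(\prod_{s\in J}T^s_{u_s}f\Big)^2\Big\|_q\le\prod_{s\in J}(2q/\ell_{u_s})^{m_s}\cdot\Big(\prod_{s\in J}A^s_{u_s}\Big)f^2,\tag{4.2}$$

where the norm is taken over the signs of the samples in $J$.

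**Lemma 4.2.** $E\sup_{\mathcal D}|U_{\mathbf n}(\pi h)|/a_{\mathbf n}\ll E\sup_{\mathcal U}|T_{\mathbf u}h|$.

*Proof.* We may replace $\mathcal D$ by a finite subset. The left side is then the expected norm of a sum over distinct indices with vector-valued, index-dependent kernels. By de la Peña's decoupling inequality [4, Theorem 3.1.1], such an expectation is at most a constant times the one in which each argument has its own independent sequence. We apply this to one sample at a time. Symmetrization in each argument then replaces $\pi h$ by $h\prod_j\varepsilon^j_{i_j}$, at the cost of a factor $2^m$.

Imposing a restriction $i_j\ne i_{j'}$ on a randomized sum at most doubles its expected norm. Indeed, multiplying both $\varepsilon^j_i$ and $\varepsilon^{j'}_i$ by a new random sign $\delta_i$ preserves the law, and averaging over the $\delta_i$ leaves exactly the terms with $i_j=i_{j'}$. So we may drop these restrictions. Lemma 2.2 and (2.1) finish the proof. ∎

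Let $\Psi_d(t)=t\log^d(e+t)$ and $\Psi=\Psi_{(k-2)^+}$. Then $\Psi$ is convex, $\Psi\ll\Theta$, and

$$\Psi(\lambda t)\ll(1+\lambda^2)\Psi(t)\qquad(\lambda,t\ge0).\tag{4.3}$$

The next lemma is the maximal inequality behind the multisample strong law (cf. [16]).

**Lemma 4.3.** *Let $J$ be a proper subset of $\{1,\dots,k\}$, and let $f\ge0$ depend only on the arguments of the samples in $J$. Then*

$$E\Big(\sup_{\mathbf u}\prod_{s\in J}A^s_{u_s}f\Big)^{1/2}\ll1+\int\Psi(f).$$

*Proof.* The averages form a reversed martingale in each $u_s$. A supremum over other coordinates is therefore a reversed submartingale $Z_u$ in $u=u_s$. Doob's inequality gives

$$E(\sup Z_u)^{1/2}\ll1+EZ_0,\qquad E\Psi_d(\sup Z_u)\ll1+E\Psi_{d+1}(Z_0).$$

Use the first bound for one coordinate and the second for each of the remaining ones. ∎

In case (I) the factor $\ell_{u_s}$ of a small sample cannot pay for a union bound over the sizes of the larger samples. We therefore remove the signs in order of sample size.

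**Lemma 4.4.** *There is a random variable $D\ge0$ with $ED^{1/2}\ll1$ such that $(T_{\mathbf u}h)^2\ll A_{\mathbf u}g+D$ for all $\mathbf u\in\mathcal U$.*

*Proof.* In case (I) it suffices to treat $u_1\ge\dots\ge u_k$. Put $Z_{k+1}=g$ and $Z_s=(T^s_{u_s}\cdots T^k_{u_k}h)^2$. This is a random function of the arguments of samples $1,\dots,s-1$. With $\gamma=e(8k+8)^m$ let

$$d_s=Z_s\,1\{Z_s>\gamma A^s_{u_s}Z_{s+1}\},\qquad D_s=\sum_{u_s\ge\dots\ge u_k}d_s .$$

Then $Z_s\le\gamma A^s_{u_s}Z_{s+1}+D_s$, and by iteration

$$Z_1\ll A_{\mathbf u}g+\sum_{s\le k}\ \sup_{u_1,\dots,u_{s-1}}A^1_{u_1}\cdots A^{s-1}_{u_{s-1}}D_s.\tag{4.4}$$

Apply (4.2) and (2.2) to the signs of sample $s$, with $q=(4k+4)\ell_{u_s}$. Then apply Minkowski's inequality and (4.2), with $q=2$, to the later samples. For the $L^2$-norm over all signs this yields

$$\|d_s\|_2\ll(u_s+2)^{-k-1}A^s_{u_s}\cdots A^k_{u_k}g .$$

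The weights are summable over $u_s\ge\dots\ge u_k$. Hence $\|D_s\|_2\ll G_s$, where $G_s$ is a convex combination, with nonrandom weights, of averages of $g$. By (4.3) and Jensen's inequality,

$$E\int\Psi(D_s)\ll E\int\Psi(G_s)\le\int\Psi(g)\ll1 .$$

The function $D_s$ is independent of the variables of samples $1,\dots,s-1$. So Lemma 4.3, applied conditionally, shows that the sum in (4.4) can serve as $D$.

In case (II) all $\ell_{u_s}$ are comparable. Use (4.2) and (2.2) for all samples at once, with $q=(4k+4)\ell_{u^*}$. We get $(T_{\mathbf u}h)^2\ll A_{\mathbf u}g+d_{\mathbf u}$ with $d_{\mathbf u}\ge0$ and $Ed_{\mathbf u}\ll(u^*+2)^{-k-1}$. Take $D=\sum d_{\mathbf u}$. ∎

It remains to control the averages $A_{\mathbf u}g$, which need not be bounded. In case (I) let $\mathcal I$ consist of the sets $I\subset\{1,\dots,m\}$ containing an argument from every sample. In case (II) let it consist of all nonempty $I$. Put $N_I=\prod_{j\in I}2^{u_{s(j)}}$ and $\chi(\rho)=\min(\rho,1/\rho)^{1/2}$.

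**Lemma 4.5.** *For $I\in\mathcal I$ and $t>0$, the sum*

$$\sum_{\mathbf u\in\mathcal U}\frac tw\,\chi\Big(\frac t{N_Iw}\Big)$$

*is $\ll\Theta(t)$ in case (I) and $\ll t$ in case (II).*

*Proof.* Let $\mathcal U_n=\{\mathbf u\in\mathcal U:2^n\le N_Iw<2^{n+1}\}$ and $\omega_n=\sum_{\mathcal U_n}1/w$. The sum in question is

$$\ll t\sum_{n\ge0}\omega_n2^{-|n-\log_2t|/2}.$$

On $\mathcal U_n$ we have $u^*\ge n/(2m)$, because $N_Iw\le4^{mu^*}$.

In case (I) all $u_s\le n$ on $\mathcal U_n$. Raising one coordinate by 1 at least doubles $N_Iw$, so any $k-1$ coordinates determine the remaining one. Distinguishing which coordinate is largest, we obtain

$$\omega_n\ll\sum_s\ell_n^{-m_s}\prod_{r\ne s}\sum_{u\le n}\ell_u^{-m_r}\ll(n+1)^{k-1}\ell_n^{-m}.$$

In case (II) we have $u_*\le n$ on $\mathcal U_n$, and (4.1) gives $w\gg\ell_n^m$. Raising all coordinates by 1 at least doubles $N_Iw$, so the differences $u_s-u_1$ determine $\mathbf u\in\mathcal U_n$. By (4.1) there are $\ll\ell_n^m$ choices for them. Thus $\omega_n\ll1$. Both assertions follow. ∎

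**Lemma 4.6.** *There are nonnegative random variables $\Gamma$, $Y'_{\mathbf u}$, $Y''_{\mathbf u}$, depending only on the $\zeta$'s, such that $A_{\mathbf u}g\le\Gamma+Y'_{\mathbf u}+Y''_{\mathbf u}$ on $\mathcal U$ and*

$$E\Gamma^{1/2}+\sum_{\mathcal U}E(Y'_{\mathbf u}/w)^2+\sum_{\mathcal U}E(Y''_{\mathbf u}/w)^{1/2}\ll1 .$$

*Proof.* Let $g_I$ be the integral of $g$ over the arguments outside $I$. For fixed $\mathbf u$ put

$$\rho_I=g_I/(N_Iw),\qquad\bar g=g\,1\{\rho_I\le1\text{ for all }I\in\mathcal I\}.$$

Write the Hoeffding decomposition $\bar g=\sum_I\bar g^{(I)}$, in which $\bar g^{(I)}$ is a degenerate function of the arguments in $I$. Define

$$Y'_{\mathbf u}=\Big|A_{\mathbf u}\sum_{I\in\mathcal I}\bar g^{(I)}\Big|,\qquad Y''_{\mathbf u}=A_{\mathbf u}(g-\bar g).$$

In case (II) the required inequality holds with $\Gamma=\int g$. In case (I) we have $\sum_{\mathcal I}\bar g^{(I)}=\prod_s(1-\mu_s)\bar g$. Expanding the product and using $0\le\bar g\le g$, we see that it holds with

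$$\Gamma=\sum_{J\subsetneq\{1,\dots,k\}}\ \sup_{\mathbf u}\prod_{s\in J}A^s_{u_s}\prod_{s\notin J}\mu_s\,g .$$

Lemma 4.3 and Jensen's inequality give $E\Gamma^{1/2}\ll1$.

By orthogonality and the bound $\|\bar g^{(I)}\|_2\le\|g_I1\{\rho_I\le1\}\|_2$,

$$E(Y'_{\mathbf u}/w)^2=\sum_{\mathcal I}\frac{\|\bar g^{(I)}\|_2^2}{N_Iw^2}\le\sum_{\mathcal I}\int\frac{g_I}w\,\rho_I1\{\rho_I\le1\}.$$

Next, $g-\bar g\le\sum_{\mathcal I}g1\{\rho_I>1\}$. For each $I$, integrate out the sequences $\zeta^j$, $j\notin I$, by Jensen's inequality. Then use the subadditivity of the square root on the remaining $N_I$ terms. This gives

$$E(Y''_{\mathbf u}/w)^{1/2}\le\sum_{\mathcal I}N_I\int\rho_I^{1/2}1\{\rho_I>1\}=\sum_{\mathcal I}\int\frac{g_I}w\,\rho_I^{-1/2}1\{\rho_I>1\}.$$

Both bounds are at most $\sum_{\mathcal I}\int(g_I/w)\chi(\rho_I)$. We sum over $\mathbf u$ by Lemma 4.5. In case (I) we also use $\int\Theta(g_I)\ll\int\Theta(g)$. ∎

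*Proof of Proposition 4.1.* For each $\mathbf u$ split the probability space according to which of $\Gamma$, $Y'_{\mathbf u}$, $Y''_{\mathbf u}$ is largest. Call the three events $B_{\mathbf u}$, $B'_{\mathbf u}$, $B''_{\mathbf u}$. They do not depend on the signs.

On $B_{\mathbf u}$, Lemma 4.4 gives $|T_{\mathbf u}h|\ll(\Gamma+D)^{1/2}$. By (4.2),

$$E|T_{\mathbf u}h|^41_{B'_{\mathbf u}}\ll E(Y'_{\mathbf u}/w)^2,\qquad E|T_{\mathbf u}h|1_{B''_{\mathbf u}}\ll E(Y''_{\mathbf u}/w)^{1/2}.$$

Hence $E\sup_{\mathcal U}|T_{\mathbf u}h|\ll1$ by Lemma 4.6, and Lemma 4.2 applies. ∎

## 5. Proof of Theorem 4

Write $X_i$, $Y_j$ for the two samples and $\varepsilon_i$, $\varepsilon'_j$ for the signs. By the Hewitt–Savage law, $\Lambda(h)$ is a.s. constant. We use two known results.

The first is the law of the iterated logarithm in a separable Hilbert space ([11]; see [14, Chap. 8], also for the value of the limit). For independent copies $\eta_i$ of $\eta$, the quantity $\limsup\|\sum_{i\le n}\eta_i\|/a(n)$ is a.s. finite if and only if

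$$E\frac{\|\eta\|^2}{LL\|\eta\|}<\infty,\qquad E\eta=0,\qquad\kappa^2:=\sup_{\|f\|\le1}E\langle\eta,f\rangle^2<\infty,\tag{5.1}$$

and it then equals $\sqrt2\,\kappa$. For $\eta=h(X_1,\cdot)$ and $\eta=h(\cdot,Y_1)$ together, (5.1) is equivalent to (A) and (B). In both cases $\kappa=C(h)$.

The second is the Fuk–Nagaev inequality [8]. For independent centered real $\eta_i$, $t>0$ and absolute constants $c_2,c_3>0$,

$$P\Big\{\Big|\sum\eta_i\Big|>t\Big\}\le2\exp\Big(-c_2t^2\Big/\sum E\eta_i^2\Big)+c_3t^{-4}\sum E\eta_i^4.\tag{5.2}$$

Put $\nu(t)=t^2/LLt$. Since $\nu(\alpha_u)$ is comparable to $2^u$, (2.1) gives

$$\sum_{u\ge0}2^u\min\big(1,(t/\alpha_u)^4\big)\ll\nu(t),\qquad t\ge0.\tag{5.3}$$

**Lemma 5.1.** *For $t\ge0$ and $p,q\ge1$ let*

$$H(t,p,q)=\frac{t^2\log^+(t/(pq))}{LL(t/p)\,LL(t/q)},$$

*and let $\sum'$ denote summation over all $u,v$ with $\alpha_u\ge p$ and $\alpha_v\ge q$. Then*

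$$\sum{}'\,2^{u+v}\min\Big(1,\frac{t^4}{(\alpha_u\alpha_v)^4}\Big)\ll H(t,p,q)+\nu(p)\nu(q).\tag{5.4}$$

*For $M\ge1$, with a constant depending on $M$,*

$$H(t,p,q)\ll\nu(p)\nu(q)+\sum{}'\,2^{u+v}1\{t>M\alpha_u\alpha_v\}.\tag{5.5}$$

*Proof.* By (5.3), $\sum_{\alpha_u\ge p}2^u\alpha_u^{-4}\ll\nu(p)p^{-4}$. This proves (5.4) for $t\le4pq$.

Let $t>4pq$. The same bound shows that the terms with $\alpha_u\ge t/q$ contribute $\ll\nu(t/q)\nu(q)$. Each remaining $u$ contributes $\ll\nu(\alpha_u)\nu(t/\alpha_u)$, by (5.3). Put $\Delta=\log(t/(pq))$. Comparing the sum with an integral, we bound the left side of (5.4) by a constant times

$$t^2\int_0^\Delta\frac{dy}{L(\log p+y)\,L(\log q+\Delta-y)}.$$

Now $LL(t/q)=L(\log p+\Delta)\le(1+\log(\Delta/y))\,L(\log p+y)$. The analogous inequality holds for the other factor, with $\Delta-y$ in place of $y$. Since $\int_0^1(1-\log z)(1-\log(1-z))\,dz<\infty$, (5.4) follows.

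If $t\le(8M)^2pq$, then $H(t,p,q)\ll\nu(p)\nu(q)$. Otherwise there are at least $\frac12\log(t/(pq))$ values of $u$ with $p\le\alpha_u\le t/(4Mq)$. For each of them take the largest $v$ with $M\alpha_u\alpha_v<t$. Then $\alpha_u\alpha_v\ge t/(2M)$ and $q\le\alpha_v\le t/p$. Hence $2^{u+v}\gg t^2/(LL(t/q)\,LL(t/p))$, which gives (5.5). ∎

We shall apply the lemma with $t=|h(x,y)|$, $p=\sigma_1(x)$, $q=\sigma_2(y)$ and integrate. Under (A) the term $\nu(\sigma_1)\nu(\sigma_2)$ is integrable.

**Lemma 5.2.** *If $\Lambda(h)<\infty$, then (A), (B) and (C) hold, and $\Lambda(h)\ge2C(h)$.*

*Proof.* Let $\lambda>\Lambda(h)$. Almost surely $|U_{\mathbf n}(h)|\le\lambda a_{\mathbf n}$ whenever $n_*$ is at least some random $N$. Put $S_n=\sum_{i\le n}h(X_i,\cdot)$.

Condition on the $X$'s, fix $n_1$ and let $n_2\to\infty$. By the Hartman–Wintner theorem and its converse, $S_{n_1}\in L^2$ and $\sqrt2\,\|S_{n_1}\|_2\le\lambda a(n_1)$ for all $n_1\ge N$. In particular $h(X_i,\cdot)\in L^2$ for all large $i$, and hence a.s. for every $i$. Thus (5.1) holds for $h(X_1,\cdot)$, with $2\kappa\le\lambda$. By symmetry it holds for $h(\cdot,Y_1)$. This gives (A), (B) and the lower bound.

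Taking differences, we have $|h(X_i,Y_j)|\le4\lambda a(i)a(j)$ for $i,j>N$. In each fixed row or column the ratio $|h(X_i,Y_j)|/(a(i)a(j))$ is a.s. bounded, because $\sigma_1$ and $\sigma_2$ are finite. Therefore

$$\sup_{i,j}\frac{|h(X_i,Y_j)|}{a(i)a(j)}<\infty\quad\text{a.s.}\tag{5.6}$$

Suppose that $H(h)=\infty$ and fix $M\ge1$. With $u=\lceil\log_2i\rceil$ and $v=\lceil\log_2j\rceil$ let

$$E_{ij}=\{\sigma_1(X_i)\le\alpha_u,\ \sigma_2(Y_j)\le\alpha_v,\ |h(X_i,Y_j)|>M\alpha_u\alpha_v\}.$$

By (5.5), $\sum P(E_{ij})=\infty$. On $E_{ij}$ we have $h^2(X_i,Y_j)>j\,\sigma_1^2(X_i)$, so $\sum_jP(E_{ij}\mid X_i)\le1$. Likewise $\sum_iP(E_{ij}\mid Y_j)\le1$.

We now argue as in [13, Lemma 1]. Two of these events are independent if they share no index, and conditionally independent given the common observation if they share one. So $Z_n=\sum_{i,j\le n}1_{E_{ij}}$ has variance at most $3EZ_n$. Hence a.s. some $E_{ij}$ occurs. As $M$ is arbitrary, this contradicts (5.6). ∎

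**Lemma 5.3.** *Assume (A), (B), (C), and let $\tau>C(h)$. Put*

$$T_{uv}=(\alpha_u\alpha_v)^{-1}\sum_{i\le2^u}\sum_{j\le2^v}\varepsilon_i\varepsilon'_jh(X_i,Y_j).$$

*Then $\limsup_{u\wedge v\to\infty}|T_{uv}|\le2c_0\tau$ a.s., with an absolute constant $c_0$.*

*Proof.* In this proof, constants implied by $\ll$ may depend on $h$ and $\tau$. By symmetry it suffices to consider $u\ge v\ge1$. From (5.3) with $t=v\sigma_s$ we get

$$\sum_u2^uP\{\sigma_s>\alpha_u/v\}\ll v^2,\qquad\sum_u2^u\alpha_u^{-4}\int\sigma_s^41\{\sigma_s\le\alpha_u/v\}\ll v^{-2}.\tag{5.7}$$

Define

$$\bar h_{uv}=h\,1\{\sigma_1\le\alpha_u,\ \sigma_2\le\alpha_v,\ |h|\le\alpha_u\alpha_v\},\qquad\rho_{uv}=2^{u+v}(\alpha_u\alpha_v)^{-4}\iint\bar h_{uv}^4 .$$

By (5.4), $\sum\rho_{uv}<\infty$. By (5.4), (5.7) with $v=1$, and the Borel–Cantelli lemma, a.s. for all large $u\wedge v$

$$h(X_i,Y_j)=\bar h_{uv}(X_i,Y_j)\qquad(i\le2^u,\ j\le2^v).\tag{5.8}$$

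By (5.2) and (2.1) there is an absolute $c_0$ such that every $f$ with $\|f\|_2\le4\tau$ satisfies

$$P\Big\{\Big|\sum_{i\le2^u}\varepsilon_if(X_i)\Big|>c_0\tau\alpha_u\Big\}\ll(u+2)^{-4}1\{f\not\equiv0\}+2^u\alpha_u^{-4}\int f^4.\tag{5.9}$$

Write $T_{uv}=T'_{uv}+T''_{uv}$, where $T'_{uv}$ contains the rows $i$ with $\sigma_1(X_i)\le\alpha_u/v$. This cut in the larger sample depends on the size of the smaller one. It lets us apply (5.9) to the $X$'s in the first part and to the $Y$'s in the second.

*The first part.* Let

$$f_v=\alpha_v^{-1}\sum_{j\le2^v}\varepsilon'_jh(\cdot,Y_j),$$

and let $\bar f_{uv}$ be the same sum formed with $\bar h_{uv}$. By the Hilbert space law, a.s. $\|f_v\|_2\le4\tau$ for large $v$. When (5.8) holds,

$$T'_{uv}=\alpha_u^{-1}\sum_{i\le2^u}\varepsilon_if(X_i)\quad\text{with}\quad f=f_v\,1\{f_v=\bar f_{uv},\ \sigma_1\le\alpha_u/v\}.$$

Apply (5.9) conditionally on the $Y$'s and their signs. The terms $(u+2)^{-4}$ are summable over $u\ge v$. Moreover,

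$$E\bar f_{uv}(x)^4\le2^v\alpha_v^{-4}\int\bar h_{uv}^4(x,y)\,dy+3\sigma_1^4(x).$$

By (5.7), the sum of the fourth moment terms therefore has expectation $\ll\sum\rho_{uv}+\sum v^{-2}<\infty$. The Borel–Cantelli lemma, applied conditionally, shows that a.s. $|T'_{uv}|\le c_0\tau$ for all $u\ge v$ with $v$ large.

*The second part.* Let

$$g_{uv}=\alpha_u^{-1}\sum_{i\le2^u}\varepsilon_ih(X_i,\cdot)\,1\{\sigma_1(X_i)>\alpha_u/v\},$$

and let $\bar g_{uv}$ be the same sum formed with $\bar h_{uv}$. By the Hilbert space law, the sums of $\varepsilon_ih(X_i,\cdot)$ over the blocks $(2^u,2^{u+1}]$ eventually have norm at most $4\tau\alpha_u$. These sums are independent, so

$$\sum_uP\Big\{\Big\|\sum_{i\le2^u}\varepsilon_ih(X_i,\cdot)\Big\|_2>4\tau\alpha_u\Big\}<\infty.$$

Given the $X$'s, order the indices $i\le2^u$ by decreasing $\sigma_1(X_i)$. Each $\alpha_ug_{uv}$ is then a partial sum. By Lévy's inequality, a.s. $\sup_v\|g_{uv}\|_2\le4\tau$ for large $u$.

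When (5.8) holds,

$$T''_{uv}=\alpha_v^{-1}\sum_{j\le2^v}\varepsilon'_jf(Y_j)\quad\text{with}\quad f=g_{uv}1\{g_{uv}=\bar g_{uv}\}.$$

Apply (5.9) at scale $v$, conditionally on the $X$'s and their signs. By (5.7),

$$E\sum_{u,v}(v+2)^{-4}1\{g_{uv}\not\equiv0\}\ll\sum_vv^2(v+2)^{-4}<\infty.$$

For the fourth moment terms put $\vartheta_{uv}(y)=\int h^2(x,y)1\{\alpha_u/v<\sigma_1(x)\le\alpha_u\}\,dx$. Then

$$E\bar g_{uv}(y)^4\le2^u\alpha_u^{-4}\int\bar h_{uv}^4(x,y)\,dx+3\ell_u^{-2}\vartheta_{uv}^2(y)\,1\{\sigma_2(y)\le\alpha_v\}.$$

For fixed $x$, the indicator in $\vartheta_{uv}$ is nonzero for at most $1+2\log_2v\ll\ell_v$ values of $u$. Also $\vartheta_{uv}\le\sigma_2^2$ and $\ell_u\ge\ell_v$. Hence $\sum_{u\ge v}\ell_u^{-2}\vartheta_{uv}^2\ll\sigma_2^4$. It follows that

$$E\sum_{u\ge v}2^v\alpha_v^{-4}\int\bar g_{uv}^4\ll\sum\rho_{uv}+\sum_v2^v\alpha_v^{-4}\int\sigma_2^41\{\sigma_2\le\alpha_v\}<\infty.$$

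As before, a.s. $|T''_{uv}|\le c_0\tau$ for all $u\ge v$ with $v$ large. ∎

We now finish the proof of Theorem 4. Assume (A), (B), (C). Let $\Lambda_1$ and $\Lambda_2$ be defined like $\Lambda(h)$, but with summands $\varepsilon_ih(X_i,Y_j)$ and $\varepsilon_i\varepsilon'_jh(X_i,Y_j)$ respectively. Apply Lemma 2.2 with $\mathcal Q=\{(2^u,2^v):u,v\ge N\}$ and thresholds $3c_0\tau\alpha_u\alpha_v$, and let $N\to\infty$. By Lemma 5.3 and (2.1), $\Lambda_2\le12c_0\tau$.

To remove the signs, let $U'_{\mathbf n}$ be formed from an independent copy of the $X$'s and the same $Y$'s. Given the original samples, it is centered with variance

$$n_1\Big\|\sum_{j\le n_2}h(\cdot,Y_j)\Big\|_2^2=O(n_1a(n_2)^2)=o(a_{\mathbf n}^2).$$

Fix the original samples and a sequence $\mathbf n\to\infty$ along which $|U_{\mathbf n}|/a_{\mathbf n}\to\Lambda(h)$. Along a subsequence, $U'_{\mathbf n}/a_{\mathbf n}\to0$ a.s. Thus $\limsup|U_{\mathbf n}-U'_{\mathbf n}|/a_{\mathbf n}\ge\Lambda(h)$ a.s. The law of the process $U-U'$ does not change when its $i$-th row is multiplied by $\varepsilon_i$. Therefore $\Lambda(h)\le2\Lambda_1$.

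The same argument for the $Y$'s gives $\Lambda_1\le2\Lambda_2$. Letting $\tau\downarrow C(h)$, we obtain $\Lambda(h)\le48c_0C(h)$. Together with Lemma 5.2 this proves Theorem 4. ∎

*Proof of Corollary 2.* Conditions (A) and (B) hold for every degenerate $h\in L^2$. If $H(h)=\infty$, then $\Lambda(h)=\infty$, and Lemma 2.1(a) gives (1.4).

If $H(h)<\infty$ and $f$ is simple, then $\Lambda(h-f)\le\Lambda(h)+\Lambda(f)<\infty$. Theorem 4 applied to $h-f$ gives $\Lambda(h-f)\le c\|h-f\|_2$. Now (1.3) and (1.5) follow from Lemma 2.1 on letting $f\to h$ in $L^2$. ∎

## 6. Extension to von Mises Statistics

In this section $\pi h$ is computed pointwise, also on the diagonals. Each $(\pi h)_{\mathcal P}$ is a signed sum of partial integrals of functions $h_{\mathcal P'}$. By Jensen's inequality, (1.6) therefore passes from $h$ to $\pi h$. Sorting the indices by their coincidences, we get

$$V_{\mathbf n}(h)=\sum_{\mathcal P\text{ admissible}}U_{\mathbf n}((\pi h)_{\mathcal P}).\tag{6.1}$$

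For step functions, Wick's formula gives

$$W_{\mathbf n}(h)=\sum_{\mathcal P}\Big(\prod_sn_s^{p_s}\Big)W^0_{\mathbf n}(h^{\mathcal P}).\tag{6.2}$$

Here $\mathcal P$ runs through the admissible partitions into singletons and pairs, and $p_s$ is the number of pairs in sample $s$. The degenerate kernel $h^{\mathcal P}$ is obtained from $(\pi h)_{\mathcal P}$ by integrating out the paired variables, and $W^0_{\mathbf n}$ of a constant is that constant. The right side is continuous in the norms $\|h_{\mathcal P}\|_2$, and it defines $W_{\mathbf n}(h)$ whenever these are finite.

*Proof of Corollary 1.* Let $k\le3$, and consider a term of (6.1) in which $\mathcal P$ has a block of size at least 2. Its kernel is degenerate in the variables of the singletons. Split it, in each of the other variables, into the integral and the centered remainder. This produces degenerate U-statistics of at most three samples, with a factor at most $n_s$ for each integrated variable.

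By (1.6), Proposition 4.1 applies to a positive multiple of each of these kernels. So a singleton contributes a factor $O(a(n_s))$, and a larger block contributes $O(n_s)=o(a(n_s)^2)$. Consequently

$$V_{\mathbf n}(h)=U_{\mathbf n}(\pi h)+o(a_{\mathbf n})\quad\text{a.s.}$$

By (6.2) and Lemma 2.1(a), also $W_{\mathbf n}(h)=W^0_{\mathbf n}(\pi h)+o(a_{\mathbf n})$ a.s. Theorem 2 gives the first assertion.

For $k\ge4$ choose $\xi$ with $P\{\xi>t\}=t^{-2}(\log t)^{-7/2}$ for large $t$. Then $E(\xi\log\xi)^2<\infty$ and $E\Phi(\xi)=\infty$. The kernel (3.1) satisfies (1.6). It vanishes on the diagonals and equals $\pi h$ everywhere, so $V_{\mathbf n}=U_{\mathbf n}$ and $W_{\mathbf n}=W^0_{\mathbf n}$. Theorem 1 gives the second assertion. ∎

## 7. Examples

Throughout, $k=2$ and $m_1=m_2=1$.

**7.1.** Let $h\in L^2$ be degenerate and of finite rank, with smallest nonzero singular value $\lambda$. Cauchy's inequality gives $|h|\le\sigma_1\sigma_2/\lambda$. So $H(h)<\infty$, and (1.3) holds for close couplings. This applies to $r(x)r(y)\varphi(2x)$, which has the same law as the kernel $r(x)r(y)\varphi(2x+2y)$ of Theorem 1. Hence no condition on the law of $h$ alone is both necessary and sufficient.

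**7.2.** Let $h(x,y)=\psi(x-y)$, where $\psi$ has period 1, mean zero and finite variance. Then $\sigma_1$ and $\sigma_2$ are constant. By Corollary 2, a coupling with (1.3) exists if and only if $\int_0^1\Phi(|\psi|)<\infty$. For instance, let

$$\psi(z)=\operatorname{sgn}(z)\,|z|^{-1/2}\big(\log(1/|z|)\big)^{-\beta},\qquad0<|z|<\tfrac12,\quad\beta>\tfrac12 .$$

By Theorem 3, the invariance principle holds along $n_1=n_2$ for every such $\beta$. For unrestricted sample sizes it holds exactly when $\beta\ge1$.

**7.3.** Theorem 4 admits kernels outside $L^2$, of the kind used by Giné and Zhang [10] for one sample. Let $t_l=\exp\exp(l^2)$. Take functions $f_l$ with mean zero and disjoint supports of measure $t_l^{-2}$, on which $|f_l|=t_l$. Put $h(x,y)=\sum_lf_l(x)f_l(y)$. Then $\|h\|_2=\infty$, $C(h)=1$ and $H(h)=0$. Condition (A) holds because $\sum1/LLt_l<\infty$. So $\Lambda(h)<\infty$.

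**7.4.** For regular kernels and one sample, [6, Theorem 4] gives an error of smaller order than the standard deviation. For unrestricted sample sizes this is impossible even for $h(x,y)=r(x)r(y)$.

Here $U_{\mathbf n}=S_{n_1}S'_{n_2}$ and $W^0_{\mathbf n}=B_{n_1}B'_{n_2}$, with simple random walks $S,S'$ and Brownian motions $B,B'$. For every coupling and every fixed $n_1$, the law of the iterated logarithm gives

$$\limsup_{n_2\to\infty}|U_{\mathbf n}-W^0_{\mathbf n}|/a(n_2)\ge\sqrt2\,\big||S_{n_1}|-|B_{n_1}|\big|\quad\text{a.s.}$$

The right side is a.s. positive, since $B_{n_1}$ is a.s. not an integer. Hence $\limsup_{\mathbf n\to\infty}|U_{\mathbf n}-W^0_{\mathbf n}|/(n_1n_2)^{1/2}=\infty$ a.s.
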